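# Trawl: Goal-Oriented Data Discovery When the Relevant Profiles Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented data discovery selects $k$ of $n$ candidate augmentations by running a black-box task. Metam saves runs by clustering candidates on their data profiles. Its query bound is exponential in the number of profiles, yet an analyst who does not know which profiles matter must supply many.

We study the problem when the right clustering is an unknown member of a list of $M$ clusterings, each with at most $t$ clusters. We assume that the utility is monotone and that its minimal sets have at most $r$ elements. Suppose that swapping two candidates of one cluster changes the utility by at most $\epsilon$, in any set that meets at most $r$ clusters. Then our deterministic algorithm, Trawl, comes within $3r\epsilon$ of the optimum using $t^{k+O(1)}\log M\log n$ queries. The factor $\log n$ disappears when $\epsilon=0$. The queries may join many augmentations at once, which is unavoidable.

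For fixed $k<r$, fixed $t>2r$ and $M=n^2$, we also determine where polylogarithmic discovery ends. If the swap condition covers only sets that meet at most $s$ clusters, the worst-case number of queries is $\exp((\log n)^{\Theta(1)})$, though still $n^{o(1)}$, for $k\le s<r$. It is $\Theta(n^k)$ for $s<k$.

## I. Introduction

A data repository can offer millions of columns that join with an analyst's table. Galhotra, Gong and Castro Fernandez [1] proposed letting the downstream task choose among them. Their system, Metam, relies on small solutions, monotone utilities, and the tendency of candidates with similar profiles to behave alike.

Its $O(\log n)$ query bound requires a good clustering, and the bound hides a factor exponential in the number of profiles. Developers are nevertheless advised to include every profile that might help. The authors leave open how to balance these demands. They also note that treating each combination of profiles as an expert causes a combinatorial explosion. So what does it cost not to know which profiles matter?

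Each wrong clustering might hide the best candidate among useless ones, so one might expect to pay for every combination. We show that, under suitable forms of Metam's three properties, one pays only for the logarithm of their number.

**Pooled queries.** By monotonicity, a query to a union of clusters bounds the utility of every subset of that union. Such queries either certify a solution or expose a misplaced candidate. This lets us learn a clustering from counterexamples while we optimize.

**Results.** Let the utility be monotone, with minimal sets of size at most $r$. Say that a clustering has *order* $s$ if members of a cluster are interchangeable, up to $\epsilon$, in sets that meet at most $s$ clusters. The table gives the query complexity when one unknown member of the list has order $s$. It assumes fixed $k<r$, $\epsilon=0$, $2r<t\le n$, and $M=n^c$ for a constant $c\ge2$.

| Order | Upper bound | Lower bound |
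|---|---|---|
| $s\ge r$ | $t^{O(1)}\log n$ | $\Omega(\log n)$ |
| $k\le s<r$ | $\exp O\big(\sqrt{\log n\log t}\big)$ | $\exp\Omega\big((\log n/\log\log n)^{1/3}\big)$ |
| $s<k$ | $O(n^k)$ | $\Omega(n^k)$ |

For $\ln n\le t\le\exp(\ln n/(\ln\ln n)^2)$, we match the exponent of the middle upper bound to within a factor $O(\sqrt{\log\log n})$.

In the first row, suppose that the right clustering uses $d$ unknown profiles out of $\ell$. The cost of the irrelevant profiles is then logarithmic in $\ell$, where Metam's bound is exponential. For weakly submodular utilities, a greedy variant gives an approximate solution with a number of queries that is also polynomial in $k$.

**Outline.** Section II defines the problem, and Section III states the assumptions. Section IV describes Trawl. Section V proves the bounds, and Section VI discusses earlier work.

## II. Discovery with Unknown Profiles

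### A. Problem Definition

Let $V$ be a set of $n$ candidate augmentations. A *query* $S\subseteq V$ returns the utility $u(S)\in[0,1]$ of the input table augmented with $S$. We write $S+b$ for $S\cup\{b\}$, and $\mathrm{OPT}=\max_{|K|\le k}u(K)$.

**Definition 1 (Hypothesis class).** A *clustering* is a map $h:V\to[t]$. A *hypothesis class* $\mathcal H$ is a known list of at most $M$ clusterings. We assume $M\ge2$ and $2\le t\le n$.

For example, $\mathcal H$ may contain one clustering for each choice of $d$ profiles.

**Problem 1.** Given $\mathcal H$, $k$ and query access to $u$, find $K$ with $|K|\le k$ and $u(K)\ge\mathrm{OPT}-\Delta$. We call $\Delta$ the *loss*.

The problem in [1] asks for a smallest set that reaches a threshold $\theta$. Solving Problem 1 for $k=1,2,\dots$ gives a set that is no larger and reaches $\theta-\Delta$.

### B. Preliminaries

Our algorithms are deterministic. Our lower bounds hold for randomized algorithms that succeed with probability $2/3$. Most use the following standard argument.

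**Lemma 1.** Let $u$ be a random utility and $u_0$ a fixed *reference* utility, with $\Pr[u(S)\ne u_0(S)]\le p$ for every $S$. Suppose that $u(K)\neq u_0(K)$ whenever $K$ is a correct output for $u$. Then at least $2/(3p)-1$ queries are needed.

*Proof.* Fix the coins of a $q$-query algorithm and count its output as a final query. Its run on $u_0$ gives a fixed list of at most $q+1$ sets. It can succeed on $u$ only if $u$ and $u_0$ differ on one of them. ∎

## III. Pooled Interventions

### A. Baseline Techniques

Suppose that each of $\ell$ profiles is cut into $B$ bins, and only $d$ of the profiles matter. Clustering on all profiles creates up to $B^\ell$ clusters. Trying each combination creates $\binom\ell d$ separate searches.

Small queries cannot avoid the second cost. Let the candidates be the $d$-subsets of $[\ell]$, with their indicator vectors as profiles. Choose a candidate $z$ uniformly and let $u(S)=\mathbf 1[z\in S]$. The $d$ profiles in $z$ isolate $z$, and all the properties below hold with $r=1$ and $\epsilon=0$. Take $k=1$ and $u_0=0$ in Lemma 1. An algorithm whose queries contain at most $m$ candidates then needs $\Omega(\binom\ell d/m)$ queries. We therefore allow queries of any size.

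### B. Three Properties

We number the properties as in [1]. Our P1 and P2 ask for more than the versions there, and the lower bounds explain why. The algorithm knows $r$ and $\epsilon$.

**P1 (Width $r$).** Call $S$ *minimal* if deleting any one element lowers its utility. Every minimal set has at most $r$ elements.

This holds, for example, when $u(S)$ is the best score in a family of models that each read at most $r$ columns of $S$.

**P2 (Order $s$).** Some unknown $h^*\in\mathcal H$ satisfies
$$|u(S+a)-u(S+b)|\le\epsilon$$
whenever $h^*(a)=h^*(b)$ and $S+a$ meets at most $s$ clusters of $h^*$. The set $S$ may contain $a$ or $b$. We call two members of one cluster of $h^*$ *mates*.

**P3 (Monotonicity).** If $S\subseteq T$, then $u(S)\le u(T)$.

Two special cases simplify these assumptions.

- If mates are exact duplicates ($s=t$, $\epsilon=0$), then a minimal set contains no two mates. So P1 holds with $r=t$.
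- If $u$ is monotone and submodular, then order 1 implies every order. Indeed, $u(\{a,b\})\le u(\{a\})+\epsilon$ gives $u(S+b)\le u(S+a+b)\le u(S+a)+\epsilon$.

In the next two examples, $z$ is uniform in $V$, and $\mathcal H$ lists the $n$ ways to separate one candidate from the rest.

*The role of P1.* Let $k<r\le1/\epsilon$ and $u_0(S)=\epsilon\min(|S|,r)$. Set $u(S)=r\epsilon$ if $z\in S$, and $u(S)=u_0(S)$ otherwise. This utility is monotone, has width $r$, and satisfies P2 of every order. It differs from $u_0$ only on sets of size below $r$ that contain $z$. By Lemma 1, any loss below $(r-k)\epsilon$ needs $\Omega(n/r)$ queries. Thus the loss must grow with the width, even when a single candidate is optimal.

*The role of P3.* The utility $u(S)=\mathbf 1[S=\{z\}]$ has width 1 and satisfies P2 of every order with $\epsilon=0$. By Lemma 1 it needs $\Omega(n)$ queries.

The role of the order in P2 is the subject of Theorems 1 and 2.

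## IV. The Trawl Algorithm

### A. Overview

Trawl keeps an ordered list $R\subseteq V$ of *representatives*. In each round, the hypotheses vote on an assignment $\pi:V\to R$. Pooled queries then either certify a solution or produce a *witness*. This is a pair $(b,S)$ with
$$|S|<r,\qquad u(S+b)>u(S+\pi(b))+3\epsilon. \tag{1}$$

The algorithm records the refuted pairs $(b,\pi(b))$ in a set $F$. The *vote* of a hypothesis $h$ on a candidate $b$ is the first $a\in R$ for which $F$ has no pair $(b',a)$ with $h(b')=h(b)$.

For each $a\in R$, the algorithm also stores a list $L(a)$ of sets taken from witnesses. Define
$$\mathrm{gap}(b,a)=\max_{S\in L(a)}\big(u(S+b)-u(S+a)\big),$$
where an empty maximum is $-\infty$.

**Algorithm 1 (Trawl).** Start with any one candidate in $R$, with $F$ and all lists empty, and with weight 1 on each hypothesis. Repeat:

1. Discard each hypothesis that has no vote on some candidate. For each $b$, let $\pi(b)$ be the representative with the largest total weight of votes on $b$.
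2. Run Check with $\Delta=3r\epsilon$. If all its tests pass, return its solution.
3. Otherwise obtain a witness $(b,S)$, and put $a=\pi(b)$.
4. Halve the weight of each hypothesis that voted for $a$ on $b$. Add $(b,a)$ to $F$.
5. If $\mathrm{gap}(b,a)\le2\epsilon$, add $S$ to $L(a)$.
6. If $\mathrm{gap}(b,a')>\epsilon$ for every $a'\in R$, append $b$ to $R$.

### B. Subroutines

**Check.** A *test* is a pair $(K,Q)$ with $K\subseteq R$ and $Q\subseteq K\cup\pi^{-1}(K)$. It *passes* if $u(Q)\le u(K)+\Delta$. Check has two versions.

- *Exhaustive.* Test $(K,\pi^{-1}(K))$ for every nonempty $K\subseteq R$ with $|K|\le k$. The solution is the best such $K$. There are at most $|R|^k$ tests.
- *Greedy.* Put $K_0=\emptyset$. For $i=1,\dots,k$, test $(K_{i-1}+a,\;K_{i-1}\cup\pi^{-1}(a))$ for each $a\in R$, and let $K_i$ be the best of the sets $K_{i-1}+a$. The solution is $K_k$. There are at most $k|R|$ tests.

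**Shrink.** Given $Q=\{x_1,\dots,x_m\}$, start with $T=\emptyset$. While $u(T)<u(Q)$, use binary search to find the least $p$ with $u(T\cup\{x_1,\dots,x_p\})=u(Q)$, and add $x_p$ to $T$.

**Lemma 2.** Under P1 and P3, Shrink uses $O(r\log n)$ queries and returns $T\subseteq Q$ with $|T|\le r$ and $u(T)=u(Q)$. If a test $(K,Q)$ fails with $\Delta=3r\epsilon$, then $O(r)$ further queries give a witness.

*Proof.* The chosen indices strictly decrease. Suppose $x_p$ was added when the current set was $T'$. The final $T$ satisfies $T\setminus\{x_p\}\subseteq T'\cup\{x_1,\dots,x_{p-1}\}$, and the latter set has utility below $u(Q)$. So $T$ is minimal, and $|T|\le r$.

Write $T=\{b_1,\dots,b_j\}$. Put $a_i=b_i$ if $b_i\in K$, and $a_i=\pi(b_i)$ otherwise, so that $a_i\in K$. Let $S_i=\{a_1,\dots,a_{i-1},b_{i+1},\dots,b_j\}$. Then
$$\sum_i\big(u(S_i+b_i)-u(S_i+a_i)\big)=u(T)-u(\{a_1,\dots,a_j\})>3r\epsilon.$$
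Some term exceeds $3\epsilon$. For that term $a_i\ne b_i$, so $a_i=\pi(b_i)$ and $(b_i,S_i)$ is a witness. ∎

## V. Performance Guarantees

### A. Hardness

All utilities in this subsection satisfy P1, P3, and P2 with $\epsilon=0$.

**Theorem 1.** Let $s<k<r$ and $t\ge k$. Any loss below 1 requires $\Omega(\lfloor n/k\rfloor^k)$ queries, even if $h^*$ is known.

*Proof.* Split $V$ into $k$ nearly equal clusters. Let $u_0(S)=1$ if $S$ meets every cluster and $|S|>k$, and let $u_0(S)=0$ otherwise. Form $O$ by choosing one uniform element from each cluster. Let $u$ agree with $u_0$, except that $u(O)=1$.

This utility is monotone and has width at most $k+1$. It vanishes on sets that meet fewer than $k$ clusters, so P2 holds. Apply Lemma 1. ∎

Enumerating all $k$-sets matches this bound for fixed $k$. Next we show that even order $r-1$ does not permit polylogarithmic discovery.

**Theorem 2.** Fix $k\le s<r$, and let $n$ be large. There are classes with $M\le n^2$ for which any loss below 1 requires:

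(a) $\exp\Omega\big((\ln n/\ln\ln n)^{1/3}\big)$ queries, if $t>2r$;

(b) $\exp\Omega\big(\sqrt{\ln n\ln t/\ln\ln n}\big)$ queries, if $\ln n\le t\le\exp(\ln n/(\ln\ln n)^2)$.

The implied constants depend only on $r$.

*Proof.* Call a loopless graph on at most $n$ vertices *$\delta$-hard* if it has a vertex distribution $\mu$, and a random coloring with at most $t-1$ colors, such that:

- (i) every vertex set of $\mu$-measure greater than $\delta$ contains an $r$-clique;
- (ii) every edge is monochromatic with probability at most $\delta$.

Lemmas 3 and 4 construct such graphs, with $\delta\ge n^{-1/3}$. It suffices to derive a lower bound of $\Omega(1/(r^2\delta))$ from them.

Pad the graph to $n$ vertices with isolated vertices of measure zero, colored arbitrarily. Draw $n$ independent colorings. By Hoeffding's inequality, the probability that some edge is monochromatic in more than $2\delta n$ of them is at most $n^2e^{-2n\delta^2}<1$. Fix a draw with no such edge.

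For each coloring $c$ in the draw and each vertex $z$, put into $\mathcal H$ the clustering obtained from $c$ by giving $z$ its own cluster. Define $u_{c,z}(S)=1$ if $S$ contains $z$ or contains an $r$-clique with $r$ distinct colors under $c$. Otherwise let $u_{c,z}(S)=0$.

This utility is monotone and has width at most $r$. On sets that meet fewer than $r$ clusters it equals $\mathbf 1[z\in S]$, so P2 holds with order $r-1$.

Choose $c$ uniformly and $z\sim\mu$. Let $u_0(S)$ indicate whether $S$ contains an $r$-clique, and fix $S$.

- If $S$ contains an $r$-clique, then $u_{c,z}(S)\ne u_0(S)$ requires a monochromatic edge in that clique. This has probability at most $r^2\delta$.
- Otherwise, disagreement requires $z\in S$. By (i), this has probability at most $\delta$.

A correct output has utility 1. Its reference utility is 0, because $k<r$. Lemma 1 finishes the proof. ∎

Both constructions use dimension $d=\lfloor\ln n/(2\ln\ln n)\rfloor$. In each, the vertices form a finite subset of a compact space with uniform probability measure $\sigma$. We take $\mu$ to be the image of $\sigma$ under rounding to a nearest vertex. We write $A_\rho$ for the closed $\rho$-neighborhood of $A$.

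**Lemma 3.** For fixed $r\ge2$, $t>2r$ and large $n$, there is a $\delta$-hard graph with $\delta=\exp(-d^{1/3}/(40r^2))$.

*Proof.* Let $\Gamma=\{v\in\mathbb Z^d:\sum_i v_i\equiv0\pmod r\}$, and consider the flat torus $\mathbb R^d/\Gamma$. Translation by the first unit vector $e_1$ has orbits of size $r$.

The vertices are the $rd^d\le n$ points of $(\frac1d\mathbb Z^d)/\Gamma$. Put $\eta=d^{-1/6}$. Rounding moves a point by at most $\eta$. Join $x$ and $y$ if
$$y=x+je_1+v\pmod\Gamma\qquad\text{for some }1\le j<r\text{ and }\|v\|\le4\eta.$$
This relation is symmetric, and it has no loops once $4\eta<1$.

*Property (i).* The Fourier frequencies of the torus are the vectors $\xi\in\mathbb Z^d+\frac jr\mathbf 1$, for $0\le j<r$. Those not invariant under translation by $e_1$ have $j\ne0$, and hence $\|\xi\|^2\ge d/r^2$.

Let $f$ be a Lipschitz function that vanishes somewhere on every orbit, and let $Pf$ be its average over orbits. Cauchy–Schwarz gives $\|Pf\|_2^2\le(1-1/r)\|f\|_2^2$. By Parseval's identity,
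$$\int\|\nabla f\|^2\,d\sigma\;\ge\;\frac{4\pi^2d}{r^2}\,\|f-Pf\|_2^2\;\ge\;\frac{4\pi^2d}{r^3}\,\|f\|_2^2.$$

Put $\lambda=\sqrt{r^3/d}$. Suppose that $B_\lambda$ contains no full orbit, and take $f(x)=\max(0,1-\mathrm{dist}(x,B)/\lambda)$. The inequality gives $\sigma(B_\lambda)\ge4\pi^2\sigma(B)$. By iteration, if $A_\eta$ contains no full orbit, then
$$\sigma(A)\le e^{-\lfloor\eta/\lambda\rfloor}\le\delta.$$

Now let $A$ be the preimage under rounding of a vertex set $U$ with $\mu(U)>\delta$. Then $A_\eta$ contains a full orbit. Each of its $r$ points lies within $2\eta$ of a vertex of $U$, and these vertices form a clique.

*Property (ii).* Choose the coordinates of $\xi$ independently. Each equals $1/r-1$ with probability $1/r$, and $1/r$ otherwise, so each has mean zero. Color $x$ by which of $2r$ equal arcs of $\mathbb R/\mathbb Z$ contains $\langle\xi,x\rangle$. This is well defined on the torus.

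Across an edge, this value changes by $j/r+\langle\xi,v\rangle$ modulo 1. Equal colors therefore require $|\langle\xi,v\rangle|\ge1/(2r)$. Hoeffding's inequality bounds the probability of this by $2\exp(-1/(32r^2\eta^2))\le\delta$. ∎

**Lemma 4.** Fix $r\ge2$. Let $n$ be large, let $t$ be as in Theorem 2(b), and put $\Lambda=\sqrt{\ln n\ln t/\ln\ln n}$. There is a $\delta$-hard graph with $\delta=\exp(-\Lambda/(40r^2))$.

*Proof.* Put $\eta^2=(\ln t)/\Lambda$. Then
$$(\ln n)^{-1/2}\le\eta^2\le(\ln\ln n)^{-1/2},\qquad d\eta^2=(\tfrac12-o(1))\Lambda.$$

The vertices form an $\eta$-net of the unit sphere in $\mathbb C^d$. The usual volume bound gives such a net of size at most $(3/\eta)^{2d}\le(\ln n)^{2d}\le n$. Let $\omega=e^{2\pi i/r}$. Join $x$ and $y$ if $\|y-\omega^jx\|\le6\eta$ for some $1\le j<r$. This relation is symmetric, and it has no loops because $\eta\to0$.

*Property (i).* Lévy's inequality [2, Theorem 14.1.1] states that, on the unit sphere of $\mathbb R^{2d}$,
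$$\sigma(B)\ge\tfrac12\quad\Longrightarrow\quad\sigma(B_\rho)\ge1-2e^{-d\rho^2}.$$
Put $\alpha=2e^{-d\eta^2}$. For large $n$, we have $\alpha<\min(\delta,1/r)$.

Let $A$ be the preimage of a vertex set $U$ with $\mu(U)>\delta$. Then $\sigma(A_\eta)\ge1/2$. Otherwise, Lévy's inequality for the complement of $A_\eta$, with $\rho\uparrow\eta$, would give $\sigma(A)\le\alpha$. A second application gives $\sigma(A_{2\eta})>1-1/r$.

By a union bound, there is a point $x$ with $\omega^jx\in A_{2\eta}$ for every $j$. Each of these $r$ points lies within $3\eta$ of a vertex of $U$, and these vertices form a clique.

*Property (ii).* Take $m=\lfloor(t-2)/(2r)\rfloor$ independent standard complex Gaussian linear forms $g_1,\dots,g_m$. They satisfy $\Pr[|g_i(v)|\ge\beta]=e^{-\beta^2/\|v\|^2}$. Put $\tau^2=(\ln t)/4$.

Color $x$ by the first $i$ with $|g_i(x)|\ge\tau$, together with the one of $2r$ equal sectors of $\mathbb C$ that contains $g_i(x)$. If there is no such $i$, use a spare color. This uses at most $t-1$ colors. A given vertex receives the spare color with probability at most $\exp(-mt^{-1/4})\le e^{-\Lambda}$, since $\Lambda\le\sqrt{t\ln t}$.

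Suppose the ends $x,y$ of an edge share another color, with index $i$. Then $g_i(y)$ and $\omega^jg_i(x)$ both have modulus at least $\tau$, and the angle between them is at least $\pi/r$. Hence
$$|g_i(y-\omega^jx)|\ge2\tau\sin\frac{\pi}{2r}\ge\frac{2\tau}r.$$
The probability that this holds for some $i$ is at most
$$t\exp\Big(-\frac{\tau^2}{9r^2\eta^2}\Big)=t\exp\Big(-\frac{\Lambda}{36r^2}\Big).$$
Since $\ln t=\eta^2\Lambda=o(\Lambda)$, the two probabilities sum to at most $\delta$. ∎

Even with P2 of every order, the richness of $\mathcal H$ has a price. Finding $z$ from the one-bit answers $\mathbf 1[z\in S]$ takes $\Omega(\log n)$ queries for fixed $k$. This gives the first lower bound in the table. The next theorem applies to any family of sets that the profiles can define.

**Theorem 3.** Let $\mathcal A\subseteq2^V$ have VC dimension $D\ge1$. Let $\mathcal H$ consist of the clusterings with parts $\{z\}$, $A\setminus\{z\}$ and the rest, for $A\in\mathcal A$ and $z\in V$. With $k=1$, $r=2$ and P2 of every order, any loss below $1/2$ requires $\Omega(D)$ queries.

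*Proof.* Let $X$ be a shattered set of size $D$. Choose $A\in\mathcal A$ so that $A\cap X$ is uniform, and independently choose $z$ uniformly from $X$. Let $u_0(S)$ be half the number of sets among $A$ and $V\setminus A$ that $S$ meets. Put $u(S)=1$ if $z\in S$, and $u(S)=u_0(S)$ otherwise. This utility has the stated properties, and the only correct output is $\{z\}$.

Fix the coins of an algorithm that makes $q$ nonempty queries, counting its output, and run it on $u_0$. Let $U$ be the union of the queries answered $1/2$. If $z\notin U$, the run on $u$ is identical and fails.

There are at most $2^q$ transcripts. Given one, $A\cap U$ has at most $2^q$ possible values, because each query answered $1/2$ lies on one side of $A$. So that transcript has probability at most $2^{q-|U\cap X|}$. It follows that $\Pr[|U\cap X|\ge2q+3]\le1/8$. The success probability is therefore at most $1/8+(2q+2)/D$. ∎

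By Sauer's lemma, this class has $\log|\mathcal H|=O(D\log n)$. Theorem 4 therefore matches the bound within a factor $O(\log n)$, for every $\mathcal A$.

### B. Quality Guarantees

**Theorem 4.** Assume P1, P3, and P2 of order $s\ge r$. Put $q=t^k$ for exhaustive Check and $q=kt$ for greedy Check. Trawl stops after
$$O\big(t\,(\log M+t^2)\,(q+t^2+r\log n)\big)$$
queries. If $\epsilon=0$, a modified binary search removes the term $r\log n$. The output $K$ satisfies:

(a) $u(K)\ge\mathrm{OPT}-3r\epsilon$, with exhaustive Check;

(b) $u(K)\ge(1-e^{-\gamma})\,\mathrm{OPT}-3kr\epsilon$, with greedy Check, if $u$ has submodularity ratio at least $\gamma\in(0,1]$.

The condition in (b) means that $\sum_{b\in O}(u(S+b)-u(S))\ge\gamma\,(u(S\cup O)-u(S))$ for all sets $S$ and $O$.

*Proof.* Lemmas 5 and 6 show that $|R|\le t$, that each list $L(a)$ has at most $t$ sets, and that there are $O(t(\log M+t^2))$ rounds. A round spends $O(q)$ queries on Check, $O(r\log n)$ on the witness, and $O(t^2)$ on gaps. Lemma 7 gives the improvement for $\epsilon=0$.

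Consider the last round, in which every test passes, and put $\Delta=3r\epsilon$. For (a), let $O$ be a nonempty optimal set. Then
$$u(O)\le u(\pi^{-1}(\pi(O)))\le u(\pi(O))+\Delta\le u(K)+\Delta.$$

For (b), every $b\in V$ satisfies
$$u(K_{i-1}+b)\le u(K_{i-1}+\pi(b))+\Delta\le u(K_i)+\Delta.$$
Summing over $b\in O$ and using the submodularity ratio gives
$$\mathrm{OPT}-u(K_i)\le(1-\gamma/k)\,(\mathrm{OPT}-u(K_{i-1}))+\Delta.$$
Iterating $k$ times proves (b). ∎

The proof of (a) uses only monotonicity. So whenever Trawl returns a solution, guarantee (a) holds even if P1 or P2 is false. For $r\ge2k$, the first example of Section III-B shows that reducing its loss by a factor greater than 6 costs $\Omega(n/r)$ queries.

The next three lemmas use the assumptions of Theorem 4.

**Lemma 5.** At all times, $|R|\le t$ and $|L(a)|\le t$ for every $a\in R$. The hypothesis $h^*$ is never discarded.

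*Proof.* Every stored set has fewer than $r$ elements, so P2 applies to it. This has two consequences.

- If $\mathrm{gap}(b,a)>\epsilon$, then $a$ and $b$ lie in different clusters of $h^*$.
- If $b$ and $b'$ are mates, then $\mathrm{gap}(b',a)\ge\mathrm{gap}(b,a)-\epsilon$.

By the first fact, Step 6 keeps the representatives in distinct clusters. Hence $|R|\le t$.

Suppose Step 5 adds a set to $L(a)$ because of $b$. Then $\mathrm{gap}(b,a)>3\epsilon$ by (1). Gaps never decrease, so from then on every $b'$ in the cluster of $b$ has $\mathrm{gap}(b',a)>2\epsilon$. Each cluster therefore causes at most one addition to $L(a)$.

Step 5 also maintains the invariant
$$(b',a')\in F\quad\Longrightarrow\quad\mathrm{gap}(b',a')>2\epsilon. \tag{2}$$

Initially $h^*$ has a vote on every candidate. In a round with witness $(b,S)$, only the cluster of $b$ can lose an available representative. Suppose it loses its last one. Then for each $a'\in R$, some $b'$ in that cluster has $(b',a')\in F$. By (2) and the second fact, $\mathrm{gap}(b,a')>\epsilon$ for every $a'\in R$.

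Step 6 therefore appends $b$. It is a new representative, so no pair in $F$ has $b$ as its second entry. Thus $h^*$ again has a vote on every candidate. ∎

**Lemma 6.** At most $2t(\ln M+t^2\ln2)$ rounds produce a witness.

*Proof.* The winning representative $\pi(b)$ receives at least a $1/t$ share of the weight. Step 4 therefore multiplies the total weight by at most $1-1/(2t)$.

Whenever the weight of $h^*$ is halved, some representative is refuted for some cluster of $h^*$ for the first time. This happens at most $t^2$ times. After $N$ rounds that produce a witness, $2^{-t^2}\le Me^{-N/(2t)}$. ∎

**Lemma 7.** If $\epsilon=0$, then $N$ calls to Shrink can be carried out with $O(\log M+Nt\log t)$ queries in total.

*Proof.* We claim that each chosen $x_p$ is the first element of $Q$ in its cluster. Put $S=T\cup\{x_1,\dots,x_{p-1}\}$, so that $u(S)<u(S+x_p)$. By Lemma 2, some $T'\subseteq S+x_p$ of size at most $r$ has utility $u(S+x_p)$. This set must contain $x_p$. If $S$ contained a mate of $x_p$, swapping it for $x_p$ in $T'$ would give a subset of $S$ with the same utility. That contradicts monotonicity. The claim follows, and so each call makes at most $t$ searches.

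Keep a set $W$ of hypotheses across all calls, initially $W=\mathcal H$. In a search, each $h\in W$ nominates the first element of $Q$ in each of its clusters. Weight each position by its number of nominations. The total weight is at most $t|W|$. Let $W'$ be the set of hypotheses that nominate the answer $p$. By the claim, $h^*\in W'$.

Two queries at a weighted median of the remaining interval either find $p$ or at least halve the remaining weight. Position $p$ has weight $|W'|$, so the search takes at most $1+\log_2(t|W|/|W'|)$ such steps. Afterwards, replace $W$ by $W'$. Over all searches, the terms $\log_2(|W|/|W'|)$ sum to at most $\log_2M$. ∎

**Choosing profiles.** Theorem 4 applies whenever its assumptions hold for a member of one of the following classes.

- *An unknown subset.* Choose $d$ of $\ell$ profiles, each cut into $B$ fixed bins. Then $t\le B^d$ and $\ln M\le d\ln\ell$.
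- *Unknown scores.* Choose $d$ linear combinations of the profiles, each cut at $B-1$ unknown thresholds. The bins of one score are determined by the signs of $n(B-1)$ linear forms in $\ell+B-1$ variables. There are at most $(2nB)^{\ell+B}$ sign patterns. Hence $t\le B^d$ and $\log M=O(d(\ell+B)\log(nB))$.
- *Faulty profiles.* Allow up to $m$ candidates to be reassigned arbitrarily in either class. This adds $O(m\log(nt))$ to $\log M$.

**Weaker clusters.** When $k\le s<r$, the swaps in Lemma 2 may fall outside the scope of P2. A different algorithm then gives the middle upper bound.

**Theorem 5.** Assume P1, P3, and P2 of order $s\ge k$. A deterministic algorithm achieves loss $r\epsilon$ with
$$\exp\Big(O\big((k+r)\sqrt{\log n\log t}\big)\Big)\cdot\log M$$
queries.

*Proof.* Put $j=\lceil\sqrt{\ln n/\ln t}\,\rceil$ and $\delta=n^{-(k+r)/j}$. Maintain a set $W$ of hypotheses, initially $\mathcal H$. For nonempty $K,T\subseteq V$ with $|K|\le k$ and $|T|\le r$, define
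$$E(K,T)=\{h\in W:h(T)\subseteq h(K)\}.$$
Call this set *small* if it has fewer than $\delta|W|$ members.

There are at most $n^{k+r}$ pairs $(K,T)$. Draw $j$ independent uniform members of $W$. They all lie in a given small set with probability less than $\delta^j=n^{-(k+r)}$. So there exist $h_1,\dots,h_j\in W$ that do not all lie in any one small set. Finding them takes no queries.

Their common refinement has at most $t^j$ cells. Let $R$ contain one element of each cell, and let $\pi$ map each cell to that element. Run exhaustive Check with $\Delta=r\epsilon$. If all tests pass, the proof of Theorem 4(a) shows that the loss is at most $r\epsilon$.

Otherwise Shrink gives $T\subseteq\pi^{-1}(K)$ with $|T|\le r$ and $u(T)>u(K)+r\epsilon$. The set $E(K,T)$ contains $h_1,\dots,h_j$, so it is not small.

This set does not contain $h^*$. If it did, we could replace the elements of $T$ one at a time by mates in $K$. Every intermediate set would meet at most $k$ clusters, so P2 and P3 would give $u(T)\le u(K)+r\epsilon$.

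Delete $E(K,T)$ from $W$ and repeat. There are at most $1+\delta^{-1}\ln M$ rounds, each using $O(t^{jk}+r\log n)$ queries. The choice of $j$ gives the stated bound. ∎

## VI. Related Work

**Goal-oriented discovery.** The problem, the three properties, and the idea of treating profiles as experts come from Metam [1]. Its guarantee combines one clustering with the greedy analysis of Bian et al. [3]. It checks clusters by sampling, which can miss a single exceptional candidate. The recurrence in Theorem 4(b) is that of Das and Kempe [4], with an error term.

**Group testing and monotone search.** Gonen, Langberg and Sprintson [5] and Vorobyev [6] identify a defective set from a known family, at a cost logarithmic in the size of the family plus a term in the size of the set. Their test is a known OR function. Bui and Scarlett [7] consider a known AND of ORs. Here both the clusters and the utility are unknown.

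Blanc, Koch, Lange and Tan [8] find a minimum solution of size $k$ for a monotone Boolean function with $S^{O(k)}\log n$ queries, where $S$ is the sensitivity. One large useful cluster can make $S$ linear in $n$, whereas our bounds do not depend on cluster sizes.

**Interactive clustering and query learning.** Balcan and Blum [9] learn a clustering with a number of interactions logarithmic in the size of the class. They rely on a teacher who requests splits and merges. Trawl must extract its feedback from utility values, which identify clusters only approximately.

Our representatives and distinguishing sets follow Angluin's automaton learner [10]. The weight update is Weighted Majority [11], with the "wrong label" feedback studied by Auer and Long [12]. Shrink is the standard search for a minimal positive set; compare [13]. Our contribution is the combination that keeps the number of representatives bounded under approximate P2 while paying only $\log M$ for the class.

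**Dependent random choice and geometry.** Theorem 5 applies dependent random choice [14] to the surviving hypotheses. Kostochka and Sudakov showed limits of that method using nearly antipodal points; see [14, Section 4].

Lemma 4 combines a complex Borsuk graph with the Gaussian threshold rounding of Karger, Motwani and Sudan [15]. Related sphere constructions appear in [16, 17]. The torus in Lemma 3 is suggested by the repeated odd-cycle game [18]. Its passage from a spectral gap to neighborhood growth follows Gromov and Milman [19].

## VII. Conclusions

For monotone utilities of width $r$, with clusters that are interchangeable to order $r$, not knowing the right clustering costs only logarithmic factors and a polynomial in the number of clusters. For fixed $k<r$ and $t>2r$, lowering the order by one already rules out polylogarithmic discovery.

Our bounds count task runs, and a run may need to join many columns. Trawl's remaining computation is polynomial in $n$, $M$ and the number of tests, so very large classes would need an implicit implementation. For fixed $t$, the exponent of $\log n$ in the middle regime lies between $1/3$ and $1/2$, and we have not determined it.
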